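\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Potentials, Mixing, and Fast Rates in Zero-Sum Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rakhlin and Sridharan \cite{RS13} that an optimistic
version of Exponential Weights, with uniform mixing and adaptive step sizes, approaches the minimax
equilibrium of an $n\times m$ matrix game at the rate $\mathcal{O}(\log(nmT)/T)$ while keeping
small regret against any opponent. First, we replace the mirror descent analysis by one identity,
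obtained by averaging a constant vector. Next, we account for both the mixing and the changing step
size by a single nonnegative potential. The only results we import are the inequalities of Hoeffding
and Pinsker. The argument also shows that the original algorithm, with its original parameters,
converges at the rate $\mathcal{O}(\log(nm)/T)$.
\end{abstract}

\section{Introduction}

Two players who repeatedly play a zero-sum game, each seeing only her own payoff vectors, can
approach equilibrium at a rate close to $1/T$ without giving up protection against an adversary.
Daskalakis et al \cite{DDK11} discovered this and asked for a simple method that achieves it.
Rakhlin and Sridharan \cite[Proposition 6]{RS13} provided one and proved two guarantees. If both
players use the method, their average strategies form an $\mathcal{O}(\log(nmT)/T)$-approximate
equilibrium. If only one does, her regret is controlled by the variation of the losses she observes.

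With a constant step size and no mixing, the first guarantee has a well-known short proof, through
the ``regret bounded by variation in utilities'' (RVU) inequality of Syrgkanis et al \cite{SALS15}.
The harder task is to obtain both guarantees at once. In \cite{RS13} this is done by letting the
step size adapt and mixing in the uniform distribution, and each device brings its own error terms.
Later treatments change the algorithm. They add a wrapper \cite{SALS15} or a signaling scheme
\cite{KHSC18}, or they pass to dual averaging or Follow the Regularized Leader and first develop a
regret bound for time-varying regularizers \cite{HAM21,TIL24}.

In this paper we leave the algorithm of \cite{RS13} as it is and prove both guarantees directly
from its update formulas, in about a page. Two observations shorten the work. First, the regret on
one round is \emph{exactly} the change in the log-weight of the comparator plus a difference of two
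relative entropies. Second, the log-weight can be normalized so that neither mixing nor lowering
the step size costs anything when the rounds are summed.

The shorter proof gives a sharper result. The $\log T$ factor in the convergence rate is attributed
in \cite{RS13} to the mixing step, and the method is recorded with this factor in
\cite{KHSC18,TIL24}. It has been removed for other algorithms \cite{KHSC18,HAM21,TIL24}. We find
that it is already absent for the original one, a fact we have not seen stated elsewhere.

\section{Exponential Weights with Predictable Losses}

Let us begin with a single learner, who chooses $f_t$ in the probability simplex $\Delta_n$ and then
observes a loss vector $\ell_t\in[-1,1]^n$, for $t=1,\ldots,T$. We assume $T\ge2$, since one round
is trivial, and all logarithms are natural. Let $\beta=1/T^2$, let $g'_0$ be uniform, and let
$\ell_0\in[-1,1]^n$ be any initial guess. The method of \cite{RS13}, which builds on
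\cite{Chiang12,RS13a}, is
\begin{align}
\label{eq:update}
f_t(i)\propto g'_{t-1}(i)\,e^{-\eta_t\ell_{t-1}(i)},\qquad
g_t(i)\propto g'_{t-1}(i)\,e^{-\eta_t\ell_{t}(i)},\qquad
g'_t(i)=(1-\beta)\,g_t(i)+\beta/n \ .
\end{align}
We track the unnormalized regret, the movement of the learner, and the variation of the losses:
$$
\Reg=\max_{i}\sum_{t=1}^T\big(\inner{f_t,\ell_t}-\ell_t(i)\big),\qquad
S=\sum_{t=2}^T\norm{f_t-f_{t-1}}_1^2,\qquad
V_t=\sum_{s=1}^t\delta_s^2 \ ,
$$
where $\delta_s=\norm{\ell_s-\ell_{s-1}}_\infty\le 2$. We write $V=V_T$ and set $V_0=V_{-1}=0$.

Two textbook facts are used (see e.g.\ \cite[Appendix A]{PLG}). \emph{Hoeffding's lemma} states that
$\mathbb{E}Z+\log\mathbb{E}e^{-Z}\le c^2/2$ for any random variable with $|Z|\le c$.
\emph{Pinsker's inequality} states that $\norm{p-q}_1^2\le2\,\KL{p}{q}$ for $p,q\in\Delta_n$, where
$\KL{p}{q}=\sum_j p(j)\log\frac{p(j)}{q(j)}$.

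\begin{lemma}
\label{lem:main}
For any losses and any step sizes $1/6\ge\eta_1\ge\cdots\ge\eta_T>0$, possibly chosen adaptively,
the update \eqref{eq:update} satisfies
\begin{align}
\label{eq:main}
\Reg+S\ \le\ \frac{\log(2nT^2)}{\eta_T}-\frac{\log (T^2)}{\eta_1}+\sum_{t=1}^T\eta_t\delta_t^2+1 \ .
\end{align}
\end{lemma}

This is an inequality of the RVU type \cite{SALS15}. Its first two terms come from the final and
initial values of the potential $u_t/\eta_t$, where, for the comparator $i$,
\begin{align}
\label{eq:potential}
u_t=\log\frac{g'_t(i)}{(\beta/n)\,(1-\beta)^t} \ .
\end{align}
Mixing shrinks a weight by at most the factor $1-\beta$, so after division by $(1-\beta)^t$ it can
only raise the potential. Mixing also keeps every weight at least $\beta/n$, so after division by
this floor we have $u_t\ge0$. Lowering the step size can then only raise the potential as well.

We now substitute the step size of \cite{RS13}, reading division by zero as $+\infty$.

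\begin{corollary}
\label{cor:adaptive}
Let $L=\log(nT)$ and
\begin{align}
\label{eq:step}
\eta_t=\min\left\{\frac{L}{\sqrt{V_{t-1}}+\sqrt{V_{t-2}}}\ ,\ \frac1{11}\right\} .
\end{align}
Then, for any losses,
$$
\Reg+S\ \le\ 11\log n+9+6\sqrt V+\min\left\{V/11,\ L\sqrt V\right\} .
$$
\end{corollary}

The first entry of the minimum will serve against a cooperating player, and the second against an
arbitrary one. The horizon appears only in the second, because the initial potential in
\eqref{eq:main} cancels the term $11\log(T^2)$ in the final one.

\section{Uncoupled Dynamics in Matrix Games}

Let $A\in[-1,1]^{n\times m}$. Player I chooses $f\in\Delta_n$ to minimize $f^\top Ax$, and Player II
chooses $x\in\Delta_m$ to maximize it. A pair $(\bar f,\bar x)$ is an $\epsilon$-approximate minimax
equilibrium if
$$
\mathrm{Gap}(\bar f,\bar x)=\max_{x\in\Delta_m}\bar f^\top Ax-\min_{f\in\Delta_n}f^\top A\bar x
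\ \le\ \epsilon \ .
$$
With $f_0$ and $x_0$ uniform, the dynamics of \cite{RS13} are as follows.

\begin{center}
\framebox[.95\columnwidth][c]{
\begin{minipage}{.9\columnwidth}
\vspace{1mm}
{\tt Player I} runs \eqref{eq:update} with step size \eqref{eq:step} on the losses
$\ell_t=Ax_t$.\\[1mm]
{\tt Player II} runs the same method, with $m$ in place of $n$, on the losses
$\ell'_t=-A^\top f_t$, and plays its output $x_t$.
\vspace{1mm}
\end{minipage}}
\end{center}

The minus sign in $\ell'_t$, which the displayed update in \cite{RS13} omits, reflects that
Player II maximizes. Neither player needs to know $A$ or the number of actions of the other. They may
also skip the observation at time $0$ and take $\ell_0=0$ and $\ell'_0=0$, with no change in the
proof. Write $\bar f_T=\frac1T\sum_{t=1}^Tf_t$ and $\bar x_T=\frac1T\sum_{t=1}^Tx_t$.

\begin{proposition}
\label{prop:game}
If both players follow these dynamics, then
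\begin{align}
\label{eq:gap}
\mathrm{Gap}(\bar f_T,\bar x_T)\ \le\ \frac{11\log(nm)+66}{T} \ .
\end{align}
If Player I follows them and $x_1,\ldots,x_T$ are arbitrary, then
\begin{align}
\label{eq:robust}
\frac{\Reg}{T}\ \le\ \frac{11\log n+9}{T}
+\frac{\log(nT)+6}{T}\sqrt{\sum_{t=1}^T\norm{Ax_t-Ax_{t-1}}_\infty^2} \ .
\end{align}
\end{proposition}

This contains all of \cite[Proposition 6]{RS13}. The bound \eqref{eq:gap} implies the rate
$\mathcal{O}\left(\frac{\log m+\log n+\log T}{T}\right)$ stated there. Since $\log(nT)\ge\log2$, the
right side of \eqref{eq:robust} is $\mathcal{O}\left(\frac{\log(nT)}{T}(\sqrt V+1)\right)$. Finally,
$V\le4T$, so Corollary~\ref{cor:adaptive} gives average regret $\mathcal{O}(\log(nT)/\sqrt T)$ for
every sequence of losses in $[-1,1]^n$.

Let us point out which steps have been eliminated. The proof in \cite{RS13} splits the regret on one
round into three inner products and applies the proximal inequality to two of them. This produces
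six divergences and a cross term $\inner{f_t-g_t,\ell_t-\ell_{t-1}}$, which must later be balanced
against the negative terms, in a different way for each guarantee. The energy inequality of
\cite[Lemma 1]{HAM21} carries the same cross term. Here only two divergences appear, and Hoeffding's
lemma bounds the positive one outright, so there is no cross term to balance. For the mixing and the
changing step size, \cite{RS13} uses a case analysis on the weight of the comparator, summation by
parts, and a separate estimate of $\sum_t1/\eta_t$. The potential \eqref{eq:potential} replaces all
three. Unlike \cite{HAM21,TIL24}, we need no general regret theorem for time-varying regularizers.

Several ingredients are borrowed. Cancelling the movement of one player against the variation seen by
the other is the idea of \cite{RS13}, and we use it in the form given in \cite{SALS15}. Our one-round
identity is an instance of the classical three-point identity for relative entropy. For a constant
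step size without mixing, a decomposition of optimistic regret into a potential and two divergences of
opposite signs appears in \cite[Appendix B.1]{Ha26}; see also \cite[Lemma 4.1]{DFG21}. Hoeffding's
lemma plays the same role as in the usual analysis of Exponential Weights \cite{PLG}. The mixing step
is the Fixed Share update \cite{HW98}, and the two lower bounds on $g'_t$ behind \eqref{eq:potential}
are standard in its analysis \cite{CGLS12}. An RVU bound for optimistic Fixed Share with a constant
step size is proved in \cite{ZZLZ22}.

\section{Discussion}

Adaptive step sizes and mixing, the two devices that make the method robust, add only a few lines to
its analysis and do not change its rate in self-play. Our argument relies on the multiplicative form of
the update, and so it does not replace the analysis of Optimistic Mirror Descent for general
regularizers. It also leaves the factor $\log(nT)$ in \eqref{eq:robust} in place. A different
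algorithm, which needs no knowledge of $T$, reduces that factor to order $\sqrt{\log n}$ \cite{TIL24}.

\appendix
\section*{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:main}}]
Let $i$ attain the maximum in $\Reg$, and put $a_t=\KL{f_t}{g_t}$ and $b_t=\KL{f_t}{g'_{t-1}}$.
By \eqref{eq:update}, all coordinates of the vector $\eta_t\ell_t+\log(g_t/g'_{t-1})$ are equal. Its
average under $f_t$ is therefore its $i$-th coordinate, that is,
\begin{align}
\label{eq:identity}
\inner{f_t,\ell_t}-\ell_t(i)\ =\ \frac1{\eta_t}\log\frac{g_t(i)}{g'_{t-1}(i)}
\ +\ \frac{a_t-b_t}{\eta_t} \ .
\end{align}
For the first term, take $u_t\ge0$ from \eqref{eq:potential} and set $\eta_0=\eta_1$. Since
$g_t(i)\le g'_t(i)/(1-\beta)$ and $\eta_t\le\eta_{t-1}$,
$$
\frac1{\eta_t}\log\frac{g_t(i)}{g'_{t-1}(i)}\ \le\ \frac{u_t-u_{t-1}}{\eta_t}
\ \le\ \frac{u_t}{\eta_t}-\frac{u_{t-1}}{\eta_{t-1}} \ .
$$
For the second term, note that $g_t\propto f_t\,e^{-v}$ with $v=\eta_t(\ell_t-\ell_{t-1})$. Hence
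$a_t=\inner{f_t,v}+\log\inner{f_t,e^{-v}}\le\eta_t^2\delta_t^2/2$ by Hoeffding's lemma, and
$$
\frac{a_t-b_t}{\eta_t}\ =\ \frac{2a_t}{\eta_t}-\frac{a_t+b_t}{\eta_t}
\ \le\ \eta_t\delta_t^2-6(a_t+b_t) \ .
$$
To bound the movement, pass from $f_{t-1}$ to $f_t$ through $g_{t-1}$ and $g'_{t-1}$. For $t\ge2$,
Pinsker's inequality gives
\begin{align}
\label{eq:move}
\norm{f_t-f_{t-1}}_1^2\ \le\ \left(\sqrt{2a_{t-1}}+2\beta+\sqrt{2b_t}\right)^2
\ \le\ 6(a_{t-1}+b_t)+12\beta^2 \ .
\end{align}
Summing \eqref{eq:identity} and \eqref{eq:move} over $t$, and using $12\beta^2(T-1)\le1$, we obtain
$$
\Reg+S\ \le\ \frac{u_T}{\eta_T}-\frac{u_0}{\eta_1}+\sum_{t=1}^T\eta_t\delta_t^2+1 \ .
$$
Here $u_0=\log(T^2)$, and $u_T\le\log(2nT^2)$ because $(1-\beta)^T\ge1-1/T\ge1/2$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:adaptive}}]
The step sizes \eqref{eq:step} are nonincreasing, with $1/\eta_1=11$ and
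$1/\eta_T\le11+2\sqrt V/L$. Since $\log(2nT^2)\le3L$, the first two terms on the right of
\eqref{eq:main} total at most $11\log(2n)+6\sqrt V$. The sum $\sum_t\eta_t\delta_t^2$ is at most
$V/11$. It is also at most $L\sqrt V+4/11$, because $\delta_t^2=V_t-V_{t-1}\le4$ gives the
telescoping bound
$$
\eta_t\delta_t^2\ =\ \eta_{t+1}\delta_t^2+(\eta_t-\eta_{t+1})\,\delta_t^2
\ \le\ L\left(\sqrt{V_t}-\sqrt{V_{t-1}}\right)+4(\eta_t-\eta_{t+1}) \ ,
$$
where $\eta_{T+1}$ is also defined by \eqref{eq:step}. The constants add up to $11\log2+1+4/11<9$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:game}}]
The bound \eqref{eq:robust} follows from Corollary~\ref{cor:adaptive} and $S\ge0$. Now let both
players follow the dynamics, and let $\Reg'$ and $S'$ be the regret and movement of Player II. The
entries of $A$ lie in $[-1,1]$, so $\delta_t\le\norm{x_t-x_{t-1}}_1$ for $t\ge2$, and thus
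$V\le4+S'$. By the AM-GM inequality, $6\sqrt V+V/11\le22+V/2$. Corollary~\ref{cor:adaptive}
therefore gives
$$
\Reg+S\le11\log n+33+S'/2
\qquad\text{and, symmetrically,}\qquad
\Reg'+S'\le11\log m+33+S/2 \ .
$$
Adding these yields $\Reg+\Reg'\le11\log(nm)+66$. The realized payoffs $f_t^\top Ax_t$ cancel in
$\Reg+\Reg'$, leaving exactly $T\cdot\mathrm{Gap}(\bar f_T,\bar x_T)$.
\end{proof}

\end{document}
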